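# One Inequality Suffices: Conformal OCE Risk Control Without an Oracle

Claude

*Autonomous unpublished manuscript*

## Abstract

Conformal risk control (CRC) calibrates a decision parameter so that a monotone loss has small expectation on a new instance. Yeh, Christianson, Wierman and Yue extended this guarantee to all optimized certainty equivalent (OCE) risks, including the conditional value-at-risk (CVaR). Their proof, like the standard proofs of CRC, constructs an oracle threshold that sees the test loss and then establishes that this threshold is safe. We give a proof with no oracle. Each data point takes a turn as the test point, and all losses are evaluated at the largest of the resulting parameters. A single line of inequalities then bounds the risk of every selection from the feasible set, with no continuity or compactness assumption. The same line handles the rule that falls back to the smallest parameter when the feasible set is empty. The published claim about that rule is false as stated. We give a counterexample, prove the claim under a corrected hypothesis, and show that for nonnegative losses the published hypothesis gives the bound up to a sharp factor of two.

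## 1 Introduction

We consider the problem of certifying the risk of a decision that has been tuned on a finite sample. A battery operator, for instance, may use past prices to decide how aggressively to trade, and may want a bound on the average loss over the worst days. Such a certificate should rest on few assumptions and be easy to check.

CRC [2] provides one for the expected loss. Yeh et al. [10, Theorem 1] provide one for every OCE risk, by applying CRC to a transformed loss. Both proofs are indirect. They introduce a second calibration problem that includes the unseen test loss, and define an *oracle threshold* as the endpoint of its feasible set. They must then deal with the existence of this threshold, show by one-sided continuity that it is feasible, bound its risk, and compare it with the parameter actually used.

This paper removes the second problem. It makes two contributions.

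1. First, we prove the OCE guarantee of [10] directly. Among the $N+1$ leave-one-out parameters, the largest dominates the others, and *its own calibration constraint* already bounds the total loss. The proof needs no auxiliary lemma, and it also gives the CVaR theorem of [10].

2. Second, we settle the last clause of [10, Theorem 1], which concerns an empty feasible set. It fails even for the expectation with two i.i.d. calibration points, so it cannot be proved as written. We give a corrected version and determine what the original hypothesis does imply.

**Related work.** The oracle argument is due to Angelopoulos et al. [2]. It is also used by Cohen et al. [6], by Yeh et al. [10], and in the recent characterization of valid risk functionals by Feldman et al. [7]. The loss transformation, the parameter-dependent upper bound and the reduction behind Corollary 1 below all come from [10].

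The closest proof to ours, and the simplest we know, is that of Angelopoulos [1, Theorem 1 and Proposition 1]. It averages over leave-one-out samples, but still compares each leave-one-out parameter with the oracle and relies on the oracle's validity. Bai and Ramdas [3, Lemma 3.1] show that a symmetric rule is valid under all exchangeable laws exactly when its leave-one-out losses always average to at most the target. They also announce an e-value derivation of CRC in an appendix, which we have not consulted. Leave-one-out averaging is therefore not new, and exchanging the roles of test and calibration points is familiar from the jackknife+ [4]. What we add is the use of the largest leave-one-out parameter to bound that average. We have not seen this step in earlier work.

**Outline.** Section 2 sets up the problem and recalls the published theorem. Section 3 states the main result and compares its proof with earlier ones. Section 4 examines empty feasible sets, and Section 5 closes with limitations. Complete proofs are in Appendix A.

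**Notation.** We write $[N]=\{1,\dots,N\}$, $[x]_+=\max\{x,0\}$ and $\sup\emptyset=-\infty$. Sums with no stated range run over $[N+1]$.

## 2 Preliminaries and Background on Conformal OCE Risk Control

We observe loss functions $L_1,\dots,L_N$, choose a parameter $\lambda$ in a Borel set $\Lambda\subseteq\mathbb R$, and incur the loss $L_{N+1}(\lambda)$. We separate the hypotheses so that it is clear where each is used.

**Assumption 1.** The random functions $L_1,\dots,L_{N+1}:\Lambda\to\mathbb R$ are exchangeable. For a fixed function $B:\Lambda\to\mathbb R$, almost surely $L_i\le B$ on $\Lambda$ for every $i$.

**Assumption 2.** Almost surely, every $L_i$ is nondecreasing.

**Assumption 3.** The set $\Lambda$ is compact with least element $\lambda_{\min}$, and $B$ and all $L_i$ are left-continuous.

Assumptions 1 and 2 of [10] consist of these three together with monotonicity of $B$, which we do not need.

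**Definition 1** ([5])**.** Let $\phi:\mathbb R\to\mathbb R\cup\{+\infty\}$ be nondecreasing, convex and closed (that is, lower semicontinuous), with $\phi(0)=0$ and $1\in\partial\phi(0)$. The *OCE risk* with disutility $\phi$ is

$$R[X]=\inf_{s\in\mathbb R}\ \mathbb E\big[s+\phi(X-s)\big].\tag{1}$$

The choice $\phi(x)=x$ gives the expectation, and $\phi(x)=[x]_+/(1-\delta)$ gives $\mathrm{CVaR}^\delta$ for $\delta\in[0,1)$ [9]. As in [10], the quantities we evaluate are understood to be measurable. Writing $R[X]$ presupposes that the expectations in (1) exist, though they may be infinite.

Fix $\alpha,t\in\mathbb R$ for the rest of the paper. Following [10], set

$$\tilde L_i(\lambda)=t+\phi(L_i(\lambda)-t),\qquad \tilde B(\lambda)=t+\phi(B(\lambda)-t),$$

and define the *feasible set*

$$\hat\Lambda_t=\Big\{\lambda\in\Lambda:\ \tilde B(\lambda)+\sum_{i=1}^N\tilde L_i(\lambda)\le(N+1)\alpha\Big\}.\tag{2}$$

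Under Assumption 3, let $\hat\lambda=\max\{\lambda_{\min},\sup\hat\Lambda_t\}$.

Theorem 1 of [10] asserts that $R[L_{N+1}(\lambda)]\le\alpha$ for every $\lambda\in\hat\Lambda_t$. Its last clause asserts the same bound for $\hat\lambda$ under one more hypothesis.

**Assumption 4.** $R[L_{N+1}(\lambda_{\min})]\le\alpha$.

Since $\hat\Lambda_t$ is random, "every $\lambda\in\hat\Lambda_t$" means every data-dependent choice that lies in this set almost surely. The risk is taken over the calibration and test data jointly. (The reading conditional on the calibration data is false, as Example 2 will show.)

To cover all such choices, call $\lambda$ a *selection* if

$$\lambda=A(L_1,\dots,L_{N+1},U)$$

for a measurable $\Lambda$-valued map $A$ and a random seed $U$ independent of the losses. A practical rule ignores $L_{N+1}$, but we do not require this, nor any symmetry of $A$. The form is no restriction: by inverse-CDF sampling, any $\Lambda$-valued random variable has the same joint law with the losses as some selection [8, Theorem 6.10].

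## 3 Conformal OCE Risk Control Without an Oracle

Part (i) below is the guarantee of [10] under weaker hypotheses. Part (ii) is the corrected form of its last clause.

**Theorem 1.** *Let $R$ be any OCE risk, and let Assumptions 1 and 2 hold.*

*(i) Every selection $\lambda$ that lies in $\hat\Lambda_t$ almost surely satisfies $R[L_{N+1}(\lambda)]\le\alpha$.*

*(ii) If Assumption 3 also holds, then*

$$R[L_{N+1}(\hat\lambda)]\le\mathbb E\max\{\alpha,M\},\qquad\text{where}\quad M=\frac1{N+1}\sum_i\tilde L_i(\lambda_{\min}).$$

*In particular, $R[L_{N+1}(\hat\lambda)]\le\alpha$ whenever $M\le\alpha$ almost surely.*

To see why (i) holds, let $\lambda_i$ be the parameter selected when $L_i$ plays the test loss, and let $\lambda_j$ be the largest of these. Then

$$\sum_i\tilde L_i(\lambda_i)\ \le\ \sum_i\tilde L_i(\lambda_j)\ \le\ \tilde B(\lambda_j)+\sum_{i\ne j}\tilde L_i(\lambda_j)\ \le\ (N+1)\alpha.$$

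The terms on the left share one mean, and by (1) that mean bounds the risk. This is the entire argument, and Appendix A.1 writes it out.

The table shows what each route needs in order to reach (i). The middle column applies [1] to the transformed losses.

| Step | Yeh et al. [10] | Via stability [1] | This paper |
|---|---|---|---|
| Construct an oracle and address its existence | needed | needed | not needed |
| Show that the transformed losses are left-continuous | needed | needed | not needed |
| Show by a limit that the oracle is feasible | needed | needed | not needed |
| Dominate the selection by | the oracle | the oracle | a maximum of $N+1$ numbers |
| Use exchangeability through | conditioning on a multiset of functions | two averaging identities | one averaging identity |

Continuity enters our proof only in part (ii), to check that the supremum named in that statement is attained. The next example shows that the oracle has not merely been renamed: our argument applies in cases where the oracle is unsafe.

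**Example 1.** Take $\Lambda=[0,1]$, $\phi(x)=x$, $\alpha=1/2$ and $L_i(\lambda)=B(\lambda)=\mathbf 1[\lambda\ge1/2]$. Theorem 1(i) covers every selection from $\hat\Lambda_t=[0,1/2)$. The oracle threshold $\sup\{\lambda:\sum_i L_i(\lambda)\le(N+1)\alpha\}$ equals $1/2$ and has risk $1$.

The proof uses Assumption 2 only to know that each $\tilde L_i$ is nondecreasing. It therefore also yields Theorem 2 of [10], together with the extension given in that paper's appendix.

**Corollary 1.** *Let Assumptions 1 and 3 hold, and let each $L_i$ be monotone in either direction. Suppose that $\phi$ vanishes on $(-\infty,0]$, as it does for CVaR, and that $B(\lambda_{\min})\le t\le\alpha$. Then $R[L_{N+1}(\lambda)]\le\alpha$ for every selection $\lambda$ lying in $\hat\Lambda_t$ almost surely, and for $\lambda=\hat\lambda$.*

## 4 Risk Control When the Feasible Set Can Be Empty

Theorem 1(ii) asks that $M\le\alpha$ almost surely, whereas [10] asks for Assumption 4. That assumption is not enough.

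**Example 2.** Take $N=2$, $\Lambda=[0,1]$, $B\equiv1$, $\phi(x)=x$ and $\alpha=1/2$. Let

$$L_i(\lambda)=\max\{Z_i,\lambda\},$$

where $Z_1,Z_2,Z_3$ are independent fair bits. These losses are i.i.d., continuous and nondecreasing, and $\mathbb E[L_3(0)]=1/2$. Thus every hypothesis of [10, Theorem 1] holds.

If $Z_1=Z_2=0$, constraint (2) reads $1+2\lambda\le3/2$, so $\hat\lambda=1/4$. Otherwise its left side is at least $2$, the feasible set is empty, and $\hat\lambda=0$. Hence

$$\mathbb E[L_3(\hat\lambda)]=\frac14\cdot\frac58+\frac34\cdot\frac12=\frac{17}{32}>\alpha.$$

Here $5/8$ is the risk conditional on $Z_1=Z_2=0$.

The example also refutes the last clause of [10, Proposition 1]. The proof of that proposition splits into cases according to whether the oracle's feasible set is empty, and bounds an unconditional expectation in each case. But emptiness is a random event, namely $\{M>\alpha\}$ in our notation. The split is sound when this event has probability zero or one. Theorem 1(ii) covers the first case. In the second, $\hat\lambda=\lambda_{\min}$ almost surely, and the claim is Assumption 4 itself.

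The original CRC theorem [2] is unaffected, since it assumes that the fallback loss is at most $\alpha$ almost surely. Both applications in [10] also meet our condition: $M=0$ for tumor segmentation, and $M=t\le\alpha$ for battery storage.

Assumption 4 alone gives no bound in terms of $\alpha$. In Example 2, apply the map $x\mapsto\frac12+K(x-\frac12)$, with $K>0$, to the losses and to $B$. The hypotheses and $\hat\lambda$ are unchanged, while the risk becomes $\frac12+\frac K{32}$. For nonnegative losses the excess is bounded.

**Theorem 2.** *Let $R$ be any OCE risk. If Assumptions 1–4 hold and the losses are nonnegative, then*

$$R[L_{N+1}(\hat\lambda)]\le\alpha+R[L_{N+1}(\lambda_{\min})]\le2\alpha.$$

*The constant $2$ cannot be lowered, even when $R$ is the expectation.*

This result is a supplement and plays no part in the proof of Theorem 1.

## 5 Conclusion

Conformal OCE risk control follows from the calibration constraint at the largest leave-one-out parameter. Using that constraint removes the oracle threshold and the regularity needed to analyze it. It also shows which hypothesis makes the fallback rule safe.

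**Limitations and future directions.** The proof still needs exchangeability and monotone transformed losses. It also needs $t$ to be fixed before calibration. For CVaR, optimizing $t$ on the calibration data is known to be invalid [7]. The example showing that Theorem 2 is sharp uses dependent losses, and we have not determined the best constant for i.i.d. data.

## A Deferred proofs

### A.1 Proof of Theorem 1

**Part (i).** For $i\in[N+1]$, let $\lambda_i$ be the output of $A$ when $L_i$ and $L_{N+1}$ trade places. The swap preserves the law of $(L_1,\dots,L_{N+1},U)$. Hence $\tilde L_i(\lambda_i)$ has the same law as $\tilde L_{N+1}(\lambda)$, and the hypothesis $\lambda\in\hat\Lambda_t$ gives, almost surely,

$$\tilde B(\lambda_i)+\sum_{k\ne i}\tilde L_k(\lambda_i)\le(N+1)\alpha\tag{3}$$

for every $i\in[N+1]$.

Let $\lambda_j$ be the largest of $\lambda_1,\dots,\lambda_{N+1}$. Since $\phi$ is nondecreasing, each $\tilde L_i$ is nondecreasing and at most $\tilde B$. So, almost surely,

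$$\sum_i\tilde L_i(\lambda_i)\le\sum_i\tilde L_i(\lambda_j)\le\tilde B(\lambda_j)+\sum_{i\ne j}\tilde L_i(\lambda_j)\le(N+1)\alpha.\tag{4}$$

Taking $s=t$ in (1), we obtain

$$R[L_{N+1}(\lambda)]\le\mathbb E[\tilde L_{N+1}(\lambda)]=\mathbb E\Big[\frac1{N+1}\sum_i\tilde L_i(\lambda_i)\Big],\tag{5}$$

which is at most $\alpha$ by (4). The equality holds even for an infinite mean, because the summands share one law.

**Part (ii).** If $\hat\Lambda_t$ is nonempty, it contains its supremum. Indeed, take feasible points increasing to the supremum, which lies in $\Lambda$. Along them $B$ and each $L_i$ converge to their values at the supremum, so the inequality in (2) passes to the limit by lower semicontinuity of $\phi$. Thus $\hat\lambda\in\hat\Lambda_t\cup\{\lambda_{\min}\}$.

Define $\lambda_i$ and $j$ as in part (i), for the selection $\hat\lambda$. Either (3) holds at $i=j$, which gives (4), or $\lambda_j=\lambda_{\min}$. In the second case every $\lambda_i$ equals $\lambda_{\min}$, so the average in (5) equals $M$. In both cases this average is at most $\max\{\alpha,M\}$, and (5) gives the claim. ∎

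### A.2 Proof of Corollary 1

As observed in [10], a nonincreasing $L_i$ satisfies $L_i\le L_i(\lambda_{\min})\le B(\lambda_{\min})\le t$, so $\tilde L_i\equiv t$. Every $\tilde L_i$ is therefore nondecreasing, and the proof in Appendix A.1 applies unchanged. Since $L_i(\lambda_{\min})\le t$ for all $i$, we also have $M=t\le\alpha$. ∎

### A.3 Proof of Theorem 2

**Upper bound.** Write $\psi_s(x)=s+\phi(x-s)$ and $Y=L_{N+1}(\lambda_{\min})$. The conditions $\phi(0)=0$ and $1\in\partial\phi(0)$ give $\psi_s(x)\ge x$. In particular, $\alpha\ge R[Y]\ge0$. If $\psi_t(0)>\alpha$, then $\hat\Lambda_t$ is empty, so $\hat\lambda=\lambda_{\min}$ and the bound holds.

Otherwise, adjoin to $\Lambda$ a point $\lambda_0<\lambda_{\min}$ at which $B$ and all $L_i$ vanish. Assumptions 1 and 2 still hold, and $\lambda_0$ is always feasible. Select $\hat\lambda$ when the original feasible set is nonempty, and $\lambda_0$ when it is empty. This selection is always feasible, so its test loss $X\ge0$ satisfies $R[X]\le\alpha$ by Theorem 1(i). Since $L_{N+1}(\hat\lambda)=\max\{X,Y\}$, it remains to show that

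$$R[\max\{X,Y\}]\le R[X]+R[Y].$$

This follows by taking expectations, and then infima over $r$ and $s$, in the inequality

$$\psi_{\max\{r,s\}}(\max\{x,y\})\le\psi_r(x)+\psi_s(y)\qquad(x,y\ge0,\ r,s\in\mathbb R).\tag{6}$$

To prove (6), assume by symmetry that $r\ge s$, and assume that the right side is finite. If $x\ge y$, then (6) holds because $\psi_s(y)\ge0$. If $x<y$, convexity shows that the increment of $\phi$ over $[x-r,y-r]$ is at most its increment over $[x-s,y-s]$. All four endpoint values are finite, being at most $\phi(y-s)$. Therefore

$$\psi_r(y)-\psi_r(x)\le\psi_s(y)-\psi_s(x)\le\psi_s(y),$$

which is (6).

**Sharpness.** Take $\phi(x)=x$, $\Lambda=[0,1]$, $B\equiv1$, $\alpha\in(0,1)$ and $N\ge1/\alpha$. Let $L_i(\lambda)=\max\{Z,\lambda\}$ for all $i$, with a single shared $Z\sim\mathrm{Bernoulli}(\alpha)$. Assumptions 1–4 hold. When $Z=1$ the test loss is $1$. When $Z=0$ it is $\hat\lambda=((N+1)\alpha-1)/N$. Hence

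$$\mathbb E[L_{N+1}(\hat\lambda)]=\alpha+(1-\alpha)\frac{(N+1)\alpha-1}{N}\ \longrightarrow\ (2-\alpha)\alpha\qquad\text{as }N\to\infty.$$

Letting $\alpha\downarrow0$ rules out every constant below $2$. ∎
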